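# Three extra outputs let a single kernel match Bayes-optimal regression in neural networks with Gaussian readouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean predictor of a finite Bayesian neural network is a posterior average of Gaussian process predictors. We determine how much this average can gain over a single learned kernel. We consider regression with a Gaussian readout prior, Gaussian noise, inputs shared across outputs, and targets drawn from the prior. For any architecture with finite prior output variance, the Bayes error with $m$ outputs lies between the errors of Gaussian process regression with the posterior mean kernels learned from $m-1$ and from $m+2$ other outputs. This holds at every width, depth, and dataset size, and the gap of three is optimal. For deep linear networks whose widths, output dimension, and dataset size grow proportionally, with bounded input spectrum, we also derive closed equations for the posterior, valid on average over the noise level. We solve them when the hidden layers are wider than the output dimension and dataset size by a large enough constant factor.

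**Index Terms.** Bayesian inference, neural networks, Gaussian processes, representation learning

## I. Introduction

A basic question about representation learning is whether it amounts to choosing a kernel. In the standard infinite-width limit, a Bayesian neural network (BNN) performs Gaussian process (GP) regression with a fixed kernel [1], [2]. At finite width, it instead averages GP predictors over a posterior distribution of kernels [3], [4]. For linear networks, Zavatone-Veth and Pehlevan rewrote this as an average over a scale matrix that couples the output channels [5]. They left open when such averaging improves generalization, and what happens when width, output dimension, and dataset size diverge together.

Much of the theory of BNNs replaces the average by one adapted kernel, either in a limit where the kernel concentrates or through a saddle-point approximation [6]–[10]. Exact results are available for linear networks [11], [12]. To our knowledge, no bound on the cost of this replacement is known that is uniform over architectures and dataset sizes.

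We study regression with a Gaussian readout prior, Gaussian noise, and inputs shared by all output channels. Except in Theorem 1, targets are drawn from the network's own prior. Our contributions are as follows:

1. We show that any continuously differentiable learner is matched in squared error by a linear smoother built from three auxiliary channels (Theorem 1). As a result, the learning curve of any BNN with finite prior variance interlaces that of GP regression with its posterior mean kernel (Theorem 2). So does its expected log evidence per channel (Theorem 3). Two auxiliary channels can be nearly useless (Proposition 1).

2. For linear BNNs of any fixed depth, we study the joint limit posed in [5], for any inputs with bounded spectrum. On average over the noise level, the generalization error is that of a single GP, and the posterior obeys closed matrix equations (Theorem 4). We prove that these equations determine the predictor only under an additional width condition (Theorem 5).

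## II. Setup

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. Integrals over spheres use the uniform probability measure.

Consider a network with output channels
$$f_a(x)=w_a^\top\psi(x),\qquad a=1,2,\ldots$$
The feature map $\psi$ takes values in $\mathbb R^n$ and may have any architecture and any prior. The readout vectors $w_a\sim\mathcal N(0,I/n)$ are independent of each other and of $\psi$. Given the kernel $K(x,x')=\psi(x)^\top\psi(x')/n$, the channels are independent centered GPs with covariance $K$. This is the only structure used in §III, which therefore also covers deep GPs and the scale mixtures of [13].

Fix training inputs $X=(x_1,\ldots,x_p)$ and a test input $\hat x$, which may be one of them. We assume $\mathbb E K(x,x)<\infty$ at these inputs. The training targets and test value of channel $a$ are
$$y_a=f_a(X)+\beta^{-1/2}\xi_a\in\mathbb R^p,\qquad \hat f_a=f_a(\hat x).$$
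Here the $\xi_a$ are independent standard Gaussian vectors, and $\beta\in(0,\infty]$ is the inverse temperature.

Let $\langle\cdot\rangle_m$ denote expectation given $y_1,\ldots,y_m$. This is the posterior average in the network with $m$ outputs. Its generalization error per channel is
$$\varepsilon_m=\mathbb E\big(\hat f_m-\langle\hat f_m\rangle_m\big)^2,$$
and no predictor that uses the same data has smaller error.

For a positive semidefinite kernel $C$, with training block $C_{xx}$, cross block $C_{x\hat x}$, and test entry $C_{\hat x\hat x}$, define
$$v_\beta(C)=\min_{h\in\mathbb R^p}\big[C_{\hat x\hat x}-2h^\top C_{x\hat x}+h^\top(C_{xx}+\beta^{-1}I)h\big].\tag{1}$$
The minimum is attained at $h_C=(C_{xx}+\beta^{-1}I)^{+}C_{x\hat x}$, where $+$ denotes the pseudoinverse. Thus $h_C^\top y$ is the GP predictor and $v_\beta(C)$ is the GP posterior variance.

The bracket in (1) is affine in $C$. Hence, if $h$ is any function of $y_1,\ldots,y_k$ and of independent randomness, conditioning on these variables gives
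$$\mathbb E\big(\hat f_{k+1}-h^\top y_{k+1}\big)^2\ \ge\ \mathbb E\,v_\beta(\langle K\rangle_k)\equiv\bar\varepsilon_k,\tag{2}$$
with equality for $h=h_{\langle K\rangle_k}$. So $\bar\varepsilon_k$ is the error on a new channel when the mean kernel is learned from $k$ other channels and then frozen. By (2), it is non-increasing in $k$, and $\bar\varepsilon_0\le\mathbb EK(\hat x,\hat x)$.

The two predictors we wish to compare are
$$\langle\hat f_m\rangle_m=\langle h_K\rangle_m^\top y_m\qquad\text{and}\qquad h_{\langle K\rangle_{m-1}}^\top y_m.\tag{3}$$
The first averages GP predictors and lets $y_m$ reshape the features. The second uses one kernel and is linear in $y_m$.

## III. Kernel-averaging in BNNs with multiple outputs

### A. Linearizing an arbitrary learner

With the inputs fixed, a learner is a function $\varphi:\mathbb R^p\to\mathbb R$ that maps training targets to a test prediction. If $\varphi$ is continuously differentiable, define
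$$h_\varphi(y_1,y_2,y_3)=\int_{S^2}\nabla\varphi(\theta_1y_1+\theta_2y_2+\theta_3y_3)\,d\theta.$$
Let $\varphi_{\rm even}(y)=[\varphi(y)+\varphi(-y)]/2$.

**Theorem 1.** *Let $(y_a,\hat f_a)$, $a=0,1,2,3$, be random elements of $\mathbb R^p\times\mathbb R$ whose joint law is invariant under orthogonal transformations of the channel index $a$. For every continuously differentiable $\varphi$,*
$$\mathbb E\big(\hat f_0-\varphi(y_0)\big)^2=\mathbb E\big(\hat f_0-h_\varphi(y_1,y_2,y_3)^\top y_0\big)^2+\mathbb E\,\varphi_{\rm even}(y_0)^2,$$
*where both sides may be infinite.*

*Proof.* By invariance, it suffices to fix $Y\in\mathbb R^{p\times4}$ and $\hat f\in\mathbb R^4$ and to take $y_a=Yo_a$ and $\hat f_a=\hat f^\top o_a$, where $o_0,\ldots,o_3$ are the columns of a Haar orthogonal matrix.

Put $u(\omega)=\varphi(Y\omega)-\hat f^\top\omega$ for $\omega\in\mathbb R^4$. The residual of the learner is $u(o_0)$. The residual of the smoother is $Tu(o_0)$, where
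$$Tu(o)=\int_{S^3\cap o^\perp}o^\top\nabla u(\omega)\,d\omega.$$
The even part of $u$ is $\varphi_{\rm even}(Y\omega)$, and even and odd functions are orthogonal. It remains to show that $Tu$ has the same $L^2(S^3)$ norm as the odd part of $u$.

Let $s$ be a spherical harmonic of degree $k$ on $S^3$. The Funk–Hecke mean value formula states that
$$\int_{S^3\cap o^\perp}s(o\cos\vartheta+\omega\sin\vartheta)\,d\omega=\frac{\sin((k+1)\vartheta)}{(k+1)\sin\vartheta}\,s(o).$$
Applying $-\partial_\vartheta$ at $\vartheta=\pi/2$ gives
$$Ts=\sin(k\pi/2)\,s.$$
The multiplier is $0$ for even $k$ and $\pm1$ for odd $k$. This proves the claim for polynomials. Polynomials are dense in $C^1$ of the closed unit ball, and $|Tu|\le\sup\|\nabla u\|$, so the claim extends to $u$. ∎

The operator $T$ is a known relative of the Funk transform, and its eigenvalues are known in every dimension [14], [15]. What is new here is its use to compare learners.

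Theorem 1 does not require Bayesian inference. For example, $\varphi$ can be the prediction of a smooth network after finitely many gradient steps from a fixed initialization. The targets can come from any teacher with a Gaussian readout, or from a fixed four-channel dataset expressed in a uniformly random output basis. In each case, a smoother built from the other three channels does at least as well as the trained network.

### B. Interlacing of learning curves

We can now state our main result.

**Theorem 2.** *In the setting of §II, for every $m\ge1$, $p\ge1$, and $\beta\in(0,\infty]$,*
$$\boxed{\ \bar\varepsilon_{m+2}\ \le\ \varepsilon_m\ \le\ \bar\varepsilon_{m-1}.\ }\tag{4}$$
*Moreover, let $\Delta_m$ be the mean squared difference between the two predictors in (3), and let $\bar\varepsilon_\infty=\lim_k\bar\varepsilon_k$. Then for every $k\ge0$,*
$$\sum_{m>k}\Delta_m\ \le\ 3(\bar\varepsilon_k-\bar\varepsilon_\infty)\ \le\ 3\,\mathbb EK(\hat x,\hat x).\tag{5}$$

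*Proof.* Both predictors in (3) are functions of $y_1,\ldots,y_m$, and the first is the conditional mean. Therefore
$$\Delta_m=\bar\varepsilon_{m-1}-\varepsilon_m,$$
which gives the upper bound in (4).

For the lower bound, fix a finite $b\in(0,\beta]$. For $a=m,\ldots,m+3$, let $y_a'$ be $y_a$ plus independent Gaussian noise of variance $1/b-1/\beta$. Let $\varepsilon_m(b)$ be the Bayes error for $\hat f_m$ given $y_1,\ldots,y_{m-1},y_m'$. With $y_1,\ldots,y_{m-1}$ fixed, the corresponding Bayes predictor is
$$\varphi(y)=\frac{\big\langle\hat f_m\,e^{-b\|y-f_m(X)\|^2/2}\big\rangle_{m-1}}{\big\langle e^{-b\|y-f_m(X)\|^2/2}\big\rangle_{m-1}}.$$
This function is smooth, because $\hat f_m$ is integrable and the Gaussian factor has bounded derivatives.

Given $y_1,\ldots,y_{m-1}$, the four pairs $(y_a',\hat f_a)$ are a mixture of independent, identically distributed centered Gaussian vectors. Their joint law is thus invariant under orthogonal transformations of $a$. Apply Theorem 1 with channel $m+3$ in the role of channel $0$. It yields a vector $h$, depending only on $y_1,\ldots,y_{m+2}$ and the noise added to these channels, such that
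$$\mathbb E\big(\hat f_{m+3}-h^\top y'_{m+3}\big)^2\le\varepsilon_m(b).$$
The argument for (2) then gives
$$\varepsilon_m(b)\ \ge\ \mathbb E\,v_b(\langle K\rangle_{m+2}).\tag{6}$$

If $\beta<\infty$, take $b=\beta$. If $\beta=\infty$, use $v_b\ge v_\infty$ and let $b\to\infty$. In that case $\varepsilon_m(b)\to\varepsilon_m$ by $L^2$ martingale convergence, once the added noise is realized as a Brownian motion at time $1/b$. This proves (4).

Finally, $\Delta_m\le\bar\varepsilon_{m-1}-\bar\varepsilon_{m+2}$. Summing over $m>k$ gives at most $\bar\varepsilon_k+\bar\varepsilon_{k+1}+\bar\varepsilon_{k+2}-3\bar\varepsilon_\infty$, which proves (5). ∎

These inequalities survive averaging over random training and test inputs that are independent of the weights and noise. They have two direct consequences.

First, a BNN is close to a kernel machine for most output dimensions. If the prior variance is at most one, then $\Delta_m\le\delta$ for all but at most $3/\delta$ values of $m$. The exceptional values may depend on the network, but the bound on their number does not. In particular, $m$ may be far too small for the posterior over $K$ to concentrate.

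Second, the mean kernel determines the learning curve up to a shift of three outputs. For $m\ge3$, (4) can be rewritten as
$$\varepsilon_{m+1}\le\mathbb E\,v_\beta(\langle K\rangle_m)\le\varepsilon_{m-2}.$$
The middle term is the usual GP variance formula, evaluated at the mean kernel of the trained network.

### C. The model evidence

Let $\beta<\infty$, and let $P$ denote the marginal density of the targets. Define
$$i_m=-\mathbb E\log P(y_m\,|\,y_1,\ldots,y_{m-1})-\frac p2\log\frac{2\pi e}{\beta},\qquad c_k=\frac12\,\mathbb E\log\det\big(I+\beta\langle K_{xx}\rangle_k\big).$$

**Theorem 3.** *In the setting of §II with $\beta<\infty$, we have $c_{m+2}\le i_m\le c_{m-1}$ for all $m\ge1$. Consequently, for any number $M$ of outputs,*
$$\mathrm{KL}\Big(P(y_1,\ldots,y_M)\,\Big\|\,\prod_{m=1}^M\mathcal N\big(y_m;0,\langle K_{xx}\rangle_{m-1}+\beta^{-1}I\big)\Big)\le\frac32\log\det\big(I+\beta\,\mathbb EK_{xx}\big).$$

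*Proof.* The $m$th Gaussian factor has the true conditional mean and covariance of $y_m$. The $m$th term in the chain rule for the divergence is therefore $c_{m-1}-i_m$, which must be non-negative.

Next, $i_m$ is the mutual information between $f_m(X)$ and $y_m$ given the earlier channels. We use the I-MMSE identity [16]: for a square-integrable vector $f$,
$$I(f;f+\beta^{-1/2}\xi)=\frac12\int_0^\beta\mathbb E\big\|f-\mathbb E[f\,|\,f+b^{-1/2}\xi]\big\|^2\,db.$$
Apply it conditionally, and bound the integrand by summing (6) over $\hat x=x_1,\ldots,x_p$. With $C=\langle K_{xx}\rangle_{m+2}$, this gives
$$i_m\ge\frac12\int_0^\beta\mathbb E\operatorname{tr}\big[C(I+bC)^{-1}\big]\,db=c_{m+2}.$$
The divergence is thus at most $c_0+c_1+c_2$, and $c_k\le c_0$ by Jensen's inequality. ∎

### D. Three outputs are necessary

The lower bound in (4) is attained, and with one fewer channel it can fail completely.

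**Proposition 1.** *Take one training example.*

*(a) If $\hat x=x_1$, $\beta<\infty$, and $K(x_1,x_1)$ is not deterministic, then $\varepsilon_m=\bar\varepsilon_{m+2}<\bar\varepsilon_{m+1}$ for every $m\ge1$.*

*(b) For every $\delta>0$, there is a prior on a single feature, with $K(\hat x,\hat x)=1$, such that $\varepsilon_1<\delta$ and $\bar\varepsilon_2>1-\delta$ at $\beta=\infty$.*

The proof is in Appendix A. In (b), a network with one output predicts almost perfectly. Yet no kernel chosen from two other channels does much better than predicting zero.

## IV. Linear BNNs in the joint limit

We now specialize to the model of [5]. Here $f(x)=W_d\cdots W_1x$, the entries of $W_\ell\in\mathbb R^{n_\ell\times n_{\ell-1}}$ are independent $\mathcal N(0,1/n_{\ell-1})$, and $n_d=m$. The scale matrix is
$$L=W_d\cdots W_2W_2^\top\cdots W_d^\top\in\mathbb R^{m\times m}.$$
Write $t=1/\beta$ and $\langle\cdot\rangle=\langle\cdot\rangle_m$.

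View $X$ as a $p\times n_0$ matrix of rank $r$. Let $e_\mu$ be orthonormal eigenvectors of $X^\top X/n_0$, with eigenvalues $g_\mu$ that are positive for $\mu\le r$. Given $L$, the modes $q_\mu=\sqrt{n_0}\,f(e_\mu)$ are independent $\mathcal N(0,L)$ vectors. Projecting the targets onto the left singular vectors of $X$ gives the sufficient statistics
$$z_\mu=\sqrt{g_\mu}\,q_\mu+\sqrt t\,\xi'_\mu\in\mathbb R^m,\qquad\mu\le r,$$
with standard Gaussian $\xi'_\mu$. With $\Sigma_\mu=g_\mu L+tI$, the scale average of [5] reads
$$\langle q_\mu\rangle=\sqrt{g_\mu}\,\langle L\Sigma_\mu^{-1}\rangle z_\mu.\tag{7}$$
For $\mu>r$, we have $\langle q_\mu\rangle=0$. Averaged over a standard Gaussian test input, the Bayes error is
$$\varepsilon=\frac1{mn_0}\sum_{\mu=1}^{n_0}\mathbb E\|q_\mu-\langle q_\mu\rangle\|^2.$$

By the *joint limit* we mean the following. The depth $d\ge2$ is fixed and $m\to\infty$. The ratios of $p,n_0,\ldots,n_{d-1}$ to $m$ stay bounded above and away from zero. The inputs are arbitrary subject to $\max_\mu g_\mu=O(1)$, a condition that standard Gaussian inputs meet with overwhelming probability. We also fix a compact interval $\mathcal I\subset(0,\infty)$ of noise variances.

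### A. Closed equations

The input modes now play the role that the channels played in §III, and the average again reduces to a single GP.

**Theorem 4.** *In the joint limit, with targets drawn from the prior,*
$$\int_{\mathcal I}\bigg|\varepsilon-\frac1{mn_0}\sum_{\mu=1}^{n_0}\mathbb E\operatorname{tr}\Big[\langle L\rangle\big(I+\beta g_\mu\langle L\rangle\big)^{-1}\Big]\bigg|\,dt=O(1/m).\tag{8}$$
*Moreover, let $u$ be a $1$-Lipschitz function with $|u|\le1$, and let $U=u(L)$. Then*
$$\begin{aligned}\langle U\rangle={}&\frac{\mathbb E\operatorname{tr}U}{m}\,I+\frac1m\sum_{\mu\le r}\Big[\langle U\rangle z_\mu z_\mu^\top\langle\Sigma_\mu^{-1}\rangle-\langle U\Sigma_\mu^{-1}\rangle z_\mu z_\mu^\top\Big]\\&-\big(\langle UL\rangle-\langle U\rangle\langle L\rangle\big)\frac1m\sum_{\mu\le r}g_\mu\langle\Sigma_\mu\rangle^{-1}+R_u,\end{aligned}\tag{9}$$
*where $\int_{\mathcal I}m^{-1}\mathbb E\|R_u\|^2\,dt=O(1/m)$, uniformly in $u$.*

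The proof is in Appendix B. Equation (8) says that the error depends on the posterior only through the spectrum of $\langle L\rangle$. The fixed-scale GP corresponds to replacing $\langle L\rangle$ by its expectation $I$. Up to the stated error, the benefit of scale-averaging is therefore the Jensen gap of a concave function over that spectrum.

Every unknown in (9) is the posterior mean of a function of $L$. The equations thus form a closed system for exactly the quantities needed in (7) and (8). The covariance term plays the part of the reaction term of Thouless, Anderson, and Palmer [17].

### B. Solving the equations

For wide enough hidden layers, (9) can be solved by iteration.

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Suppose, in addition to the assumptions of Theorem 4, that*
$$(p+m)\sum_{\ell=1}^{d-1}\frac1{n_\ell}\le c.\tag{10}$$
*Then $O(\log m)$ iterations of (9), written for the first $O(\log m)$ powers of $L-I$ and with $R_u$ dropped, produce a predictor whose error $\tilde\varepsilon$ satisfies $\int_{\mathcal I}(\tilde\varepsilon-\varepsilon)\,dt=O(1/m)$.*

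Appendix C gives the iteration and the proof. Condition (10) is compatible with the joint limit, and $c$ depends on neither the depth, the inputs, nor the noise. For narrower networks Theorem 4 still holds, but we have not shown that (9) has a unique solution.

## V. Discussion and conclusions

In the setting of §II, the combined benefit of averaging over kernels and of adapting the features to a channel's own targets is worth at most three additional output channels. The proof uses only the rotation symmetry of the readout, which is why the architecture never enters.

The closest earlier results are the adaptive-kernel limits of Yang *et al.* [6] and Lauditi *et al.* [7], where the kernel concentrates at infinite width and fixed dataset size. Those theories, like the approximations of [8]–[10], treat arbitrary targets and prescribe how to compute the kernel. Theorem 2 does neither, but it needs no limit or approximation. Its kernel also leaves out the channel being predicted, so the predictor is linear in that channel's targets. The same feature separates Theorem 1 from the path-kernel representation of Domingos [18], whose kernel and coefficients depend on the targets being fit.

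Analyses of multi-task learning compare a learned representation with the true or best one [19], [20]. The number of tasks they require grows with the complexity of the feature class. Inequality (5) instead compares a frozen kernel with optimal inference on the same data, and no complexity term appears.

For linear networks, Hanin and Zlokapa solved noiseless inference with one output [11]. Li and Sompolinsky treated proportional width and dataset size with finitely many outputs [9], and Bassetti *et al.* gave exact mixture representations [12]. If all nonzero $g_\mu$ are equal, the problem in §IV reduces to rotationally invariant matrix denoising, for which optimal estimators are known [21], [22]. Maillard *et al.* constructed mean-field equations for extensive-rank problems perturbatively [23]; see also [24]. Theorem 4 gives closed equations for unequal $g_\mu$, where the estimator need not share singular vectors with the data.

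Several questions remain. Our arguments rely on squared loss and shared inputs, and we do not know what survives for classification or for tasks with separate inputs. Theorem 2 compares mean predictors, and does not assert that the predictive distribution at a test point is Gaussian. Finally, removing (10) would complete the solution of the joint limit for targets drawn from the prior.

## Appendix

### A. Proof of Proposition 1

(a) Let $s=K(x_1,x_1)+1/\beta$ and
$$N_j(y)=\big\langle s^{-j/2}e^{-y^2/2s}\big\rangle_{m-1}.$$
The Bayes predictor is the odd function
$$\varphi(y)=y\Big[1-\frac{N_3(y)}{\beta N_1(y)}\Big].$$
Put $\varrho^2=y_m^2+y_{m+1}^2+y_{m+2}^2$. A coordinate of a uniform point on $S^2$ is uniform on $[-1,1]$, so $h_\varphi=\varphi(\varrho)/\varrho$.

Bayes' rule gives $\langle s\rangle_{m+2}=N_1(\varrho)/N_3(\varrho)$. Hence $h_\varphi=h_{\langle K\rangle_{m+2}}$, and Theorem 1 gives $\varepsilon_m=\bar\varepsilon_{m+2}$.

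The derivative of $\langle s\rangle_{m+2}$ in $y_{m+2}^2$ is $-\tfrac12$ times the posterior covariance of $s$ and $1/s$, and is therefore positive. Since $\bar\varepsilon_k=\beta^{-1}-\beta^{-2}\,\mathbb E[1/\langle s\rangle_k]$, the strict form of Jensen's inequality gives $\bar\varepsilon_{m+2}<\bar\varepsilon_{m+1}$.

(b) Let $\psi(\hat x)=1$ and $\psi(x_1)=\Lambda^j$, with $j$ uniform on $\{1,\ldots,J\}$. Then $y_a=\Lambda^jw_a$ and $\hat f_a=w_a$. Let $\Lambda\to\infty$ with $J$ fixed.

Rounding $\log_\Lambda|y_1|$ recovers $j$, and hence $w_1$, with probability tending to one. Clipping this estimate of $w_1$ at an arbitrarily large constant shows that $\varepsilon_1\to0$.

Given two channels, the posterior weight of the level $j+i$ is proportional to
$$\pi_i=\Lambda^{-2i}\exp\big(-\Lambda^{-2i}(w_1^2+w_2^2)/2\big).$$
Both $\sum_i\pi_i$ and $\sum_i\pi_i\Lambda^i$ tend to $\pi_0\le1$, while $\sum_i\pi_i\Lambda^{2i}\to\pi_0+J-j$. Thus
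$$v_\infty(\langle K\rangle_2)=1-\frac{(\sum_i\pi_i\Lambda^i)^2}{\sum_i\pi_i\,\sum_i\pi_i\Lambda^{2i}}\ \longrightarrow\ 1-\frac{\pi_0}{\pi_0+J-j}\ \ge\ 1-\frac1{1+J-j}.$$
So $\liminf\bar\varepsilon_2\ge1-(1+\log J)/J$. Take $J$ large, and then $\Lambda$ large. ∎

### B. Proof of Theorem 4

Let $\eta_\mu=\Sigma_\mu^{-1}z_\mu$. Let $Z$, $F$, and $H$ be the $r\times m$ matrices with rows $z_\mu$, $\sqrt{g_\mu}q_\mu$, and $\eta_\mu$. We write $\nabla_\mu$ for the array of derivatives in $z_\mu$, and $\nabla$ for the derivatives in all of $Z$. Constants may depend on $\mathcal I$ and on the bounds defining the joint limit.

*Truncation.* For a large constant $C$, the event $A=\{\|L\|_{\rm op}\le C\}$ fails with exponentially small probability [26]. Let $\langle\cdot\rangle^A$ be the posterior under the prior conditioned on $A$. Then
$$\langle V\rangle-\langle V\rangle^A=\big\langle1_{A^c}(V-\langle V\rangle^A)\big\rangle.$$
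All quantities in the theorem have moments bounded polynomially in $m$, and $\langle\Sigma_\mu\rangle^{-1}$ is Lipschitz in $\langle L\rangle$. By Hölder's inequality, conditioning on $A$ changes the expectations in question by exponentially small amounts.

We therefore assume $\|L\|_{\rm op}\le C$. The prior of $L$ remains invariant under orthogonal conjugation. The density $P$ of $Z$ now has Gaussian tails, and the posterior means below and their derivatives grow at most polynomially. This justifies each integration by parts.

*Step 1: gradients are small on average.* Averaging over the noise level is a standard way to control posterior fluctuations [25]. Let $V$ be any of $L$, $U$, $UL$, $F$, $FU$, or $\operatorname{tr}U$. Both $P$ and $P\langle V\rangle$ solve the heat equation $\partial_t=\frac12\nabla^2$. Differentiating $\int\|P\langle V\rangle\|^2/P$ and integrating by parts gives
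$$\frac{d}{dt}\mathbb E\|\langle V\rangle\|^2=-\mathbb E\|\nabla\langle V\rangle\|^2,\qquad\text{so}\qquad\int_{\mathcal I}\mathbb E\|\nabla\langle V\rangle\|^2\,dt\le\mathbb E\|V\|^2.\tag{11}$$
In particular, $Q_\mu=\|\nabla_\mu\langle L\rangle\|+\|\nabla_\mu\langle U\rangle\|+\|\nabla_\mu\langle UL\rangle\|$ satisfies
$$\int_{\mathcal I}\sum_\mu\mathbb EQ_\mu^2\,dt=O(m).\tag{12}$$

*Step 2: the response of one mode.* For an $m\times m$ matrix $V$ that is a function of $L$, let $D_\mu[V]$ be the Jacobian of $\langle V\eta_\mu\rangle$ in $z_\mu$. Set
$$E_\mu[V]=D_\mu[V]-\langle V\rangle D_\mu[I].$$
Let $\partial_b$ differentiate in the $b$th coordinate of $z_\mu$. Its adjoint in $L^2(P)$ is $\partial_b^*=\langle\eta_\mu\rangle_b-\partial_b$.

The $\partial_b$ derivative of the log likelihood of $L$ is $-(\eta_\mu)_b$. Hence $\langle V\eta_\mu\rangle_a=\sum_b\partial_b^*\langle V\rangle_{ab}$. Differentiating once more gives
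$$E_\mu[V]_{ac}=\sum_b\partial_b^*\partial_c\langle V\rangle_{ab}.$$
Thus, for any locally Lipschitz matrix function $\Theta(Z)$ that grows at most polynomially together with its gradient,
$$\big|\mathbb E\operatorname{tr}(\Theta^\top E_\mu[V])\big|\le\mathbb E\big[\|\nabla_\mu\Theta\|\,\|\nabla_\mu\langle V\rangle\|\big].\tag{13}$$

Since $D_\mu[\Sigma_\mu]=I$ and $E_\mu[I]=0$, we have $I-\langle\Sigma_\mu\rangle D_\mu[I]=g_\mu E_\mu[L]$. Solving for $D_\mu[I]$ yields
$$D_\mu[V]-\langle V\rangle\langle\Sigma_\mu\rangle^{-1}=E_\mu[V]-g_\mu\langle V\rangle\langle\Sigma_\mu\rangle^{-1}E_\mu[L].\tag{14}$$

*Step 3: the error formula.* For $\mu\le r$, the Jacobian of $\langle q_\mu\rangle$ in $z_\mu$ is $\sqrt{g_\mu}/t$ times the posterior covariance of $q_\mu$. By (7), that covariance equals $tD_\mu[L]$.

For $V=L$, the right side of (14) is $t\langle\Sigma_\mu\rangle^{-1}E_\mu[L]$. Applying (13) with $\Theta=\langle\Sigma_\mu\rangle^{-1}$ gives
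$$\Big|\mathbb E\|q_\mu-\langle q_\mu\rangle\|^2-t\,\mathbb E\operatorname{tr}\big(\langle L\rangle\langle\Sigma_\mu\rangle^{-1}\big)\Big|\le C\,\mathbb EQ_\mu^2.$$
For $\mu>r$ the left side vanishes. Summing over $\mu$ and using (12) proves (8).

*Step 4: rotation invariance.* Let $\Omega$ be antisymmetric. The change of variables $L\mapsto e^{s\Omega}Le^{-s\Omega}$ preserves the prior and each $\det\Sigma_\mu$. Differentiating the posterior integral of $U$ at $s=0$ gives
$$\langle\Omega U-U\Omega\rangle=\sum_\mu\big\langle U\,(z_\mu^\top\Omega\eta_\mu)\big\rangle.$$
Take $\Omega_{ij}=\delta_{ib}\delta_{jc}-\delta_{ic}\delta_{jb}$, read off the $(a,b)$ entry, and sum over $b$. The result is the $(a,c)$ entry of
$$m\langle U\rangle-\langle\operatorname{tr}U\rangle I=\sum_\mu\big\langle Uz_\mu\eta_\mu^\top-U\eta_\mu z_\mu^\top\big\rangle.$$
Differentiating $\langle U\rangle z_\mu$ also gives
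$$\langle Uz_\mu\eta_\mu^\top\rangle=\langle U\rangle z_\mu\langle\eta_\mu\rangle^\top+\langle U\rangle-D_\mu[U\Sigma_\mu].$$

Let $R$ be the residual in (9) when $\mathbb E\operatorname{tr}U$ is replaced by $\langle\operatorname{tr}U\rangle$. Combining the last two identities,
$$R=-\frac1m\sum_\mu\Big(D_\mu[U\Sigma_\mu]-\langle U\Sigma_\mu\rangle\langle\Sigma_\mu\rangle^{-1}\Big).\tag{15}$$

*Step 5: bounding the residual.* Choose $C_0$ so that $\|Z\|_{\rm op}\le C_0\sqrt m$ fails with exponentially small probability. Let $\chi$ be $C_0+1-\|Z\|_{\rm op}/\sqrt m$, clipped to $[0,1]$. Then $\|\nabla\chi\|\le m^{-1/2}$.

Call a matrix function $N$ *regular* if $\|N\|_{\rm op}=O(1)$ on $\{\chi>0\}$ and
$$\int_{\mathcal I}\mathbb E\big[1_{\chi>0}\|\nabla N\|^2\big]\,dt=O(m).$$
Sums and products of boundedly many regular matrices are regular. The matrix $Z/\sqrt m$ is regular. By (11), so are $\langle L\rangle$, $\langle U\rangle$, $\langle UL\rangle$, $m^{-1}\langle\operatorname{tr}U\rangle I$, and $m^{-1}\sum_\mu g_\mu\langle\Sigma_\mu\rangle^{-1}$.

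Next, the geometric series
$$\Sigma_\mu^{-1}=\sum_{k\ge0}\frac{g_\mu^k\,(CI-L)^k}{(t+Cg_\mu)^{k+1}},$$
with $C$ the bound on $\|L\|_{\rm op}$, shows that $\|H\|_{\rm op}=O(\|Z\|_{\rm op})$. We also have $t\langle HU\rangle=Z\langle U\rangle-\langle FU\rangle$. Together with (11), this shows that $\langle HU\rangle/\sqrt m$ is regular, and likewise $\langle H\rangle/\sqrt m$.

The first sum in (9) equals $\langle U\rangle Z^\top\langle H\rangle-\langle HU\rangle^\top Z$. Hence $R$ is regular, and so is $\Theta=\chi R$.

Pair (15) with $\Theta$ and expand each summand using (14). Apply (13) with the test matrices $\Theta$ and $\langle\Sigma_\mu\rangle^{-1}\langle U\Sigma_\mu\rangle\Theta$. This gives
$$\mathbb E\big[\chi\|R\|^2\big]\le\frac Cm\sum_\mu\mathbb E\big[\|\nabla_\mu\Theta\|^2+Q_\mu^2\big].$$
The integral of the right side over $\mathcal I$ is $O(1)$. The region $\chi<1$ contributes an exponentially small amount, so $\int_{\mathcal I}\mathbb E\|R\|^2dt=O(1)$.

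Finally, the gradient of $\operatorname{tr}u(L)$ in the weights has expected squared norm $O(m)$, and each weight has variance $O(1/m)$. The Gaussian Poincaré inequality, applied before truncation, gives $\operatorname{Var}(\operatorname{tr}U)=O(1)$. Hence $\mathbb E\|R-R_u\|^2=O(1/m)$. ∎

### C. Proof of Theorem 5

In this appendix $C$ denotes absolute constants, while $O(\cdot)$ has the same meaning as before. Put
$$\gamma=m\sum_{\ell=1}^{d-1}\frac1{n_\ell},\qquad\rho=80\sqrt\gamma,\qquad\alpha=1+\frac rm.$$
By (10), $\delta\equiv\rho\sqrt\alpha\le80\sqrt c$.

*The prior spectrum.* For a unit vector $e$, the variable $e^\top Le$ is distributed as a product of independent variables $\chi^2_{n_\ell}/n_\ell$. For positive integers $k\le n/4$, the explicit chi-squared moments give $\mathbb E(\chi_n^2/n)^{\pm k}\le e^{4k^2/n}$.

For small $c$ we may take $k=\lceil m/\sqrt\gamma\rceil$, so that $\mathbb E(e^\top Le)^{\pm k}\le e^{16m}$. Markov's inequality gives
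$$\Pr\big(|\log e^\top Le|>20\sqrt\gamma\big)\le2e^{-4m}.$$
A union bound over a $\frac14$-net of size $9^m$ shows that $\|L-I\|_{\rm op}\le\rho$ with probability at least $1-2e^{-m}$. As in Appendix B, we condition the prior on this event.

*The iteration.* Let $u_j(\lambda)$ be the $j$th power of $\lambda-1$ after clipping to $[-\rho,\rho]$, and let $\kappa_j=m^{-1}\mathbb E\operatorname{tr}u_j(L)$. Define
$$a_\mu=\frac{g_\mu}{g_\mu+t},\qquad\zeta_\mu=\frac{z_\mu}{\sqrt{g_\mu+t}},$$
$$S_k=\frac1m\sum_{\mu\le r}(-a_\mu)^k\zeta_\mu\zeta_\mu^\top,\qquad B(N)=\frac1m\sum_{\mu\le r}a_\mu(I+a_\mu N)^{-1}.$$
For a sequence of matrices $M=(M_j)_{j\ge1}$, set
$$\Phi(M)_j=\kappa_jI+\sum_{k\ge1}\big(M_jS_kM_k-M_{j+k}S_k\big)-(M_{j+1}-M_jM_1)B(M_1).$$
Let $M_j^*=\langle(L-I)^j\rangle$. On expanding $\Sigma_\mu^{-1}$ in powers of $L-I$, equation (9) becomes
$$M_j^*=\Phi(M^*)_j+R_{u_j}.$$

*Contraction.* Let $\bar a=m^{-1}\sum_\mu a_\mu$. Replacing $S_1$ by $S_1+\bar aI$ and $B$ by $B-\bar aI$ leaves $\Phi$ unchanged, and we make this replacement.

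Given $L$, the $\zeta_\mu$ are independent $\mathcal N(0,I+a_\mu(L-I))$ vectors. Bernstein's inequality and a net [26] show that, outside an event of exponentially small probability,
$$\|S_1\|_{\rm op}\le C(\sqrt\alpha+\rho\alpha),\qquad\|S_k\|_{\rm op}\le\|S_0\|_{\rm op}\le C\alpha\quad(k\ge2).$$
If these bounds fail, we predict zero. Otherwise, $\sum_{k\ge1}(2\rho)^k\|S_k\|_{\rm op}\le C\delta$.

Let $\mathcal B$ be the set of sequences with $\|M_j\|_{\rm op}\le2\rho^j$, equipped with the norm
$$|M|=\sum_j(2\rho)^{-j}\|M_j\|.$$
It contains $M^*$. On $\mathcal B$, we have $\|B(M_1)\|_{\rm op}\le C\rho\alpha$, and $B$ is $C\alpha$-Lipschitz in the Frobenius norm. Bounding each term of $\Phi$ with $\|NN'\|\le\|N\|_{\rm op}\|N'\|$ gives
$$\|\Phi(M)_j\|_{\rm op}\le(1+C\delta)\rho^j,\qquad|\Phi(M)-\Phi(M')|\le C\delta\,|M-M'|.$$
For small $c$, the map $\Phi$ therefore preserves $\mathcal B$ and contracts by a factor $\frac12$. The same holds if we set its components with $j>J$ to zero.

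Let $\tilde M$ be the result of $J$ such truncated iterations, started from zero. Then
$$|\tilde M-M^*|\le2\sum_j(2\rho)^{-j}\|R_{u_j}\|+C\,2^{-J}\sqrt m.$$
The function $u_j$ is bounded by $\rho^j$ and has Lipschitz constant $j\rho^{j-1}$. In the joint limit, $\rho$ is bounded away from zero. Theorem 4 and Minkowski's inequality, with $J=\lceil\log_2m\rceil$, thus give
$$\int_{\mathcal I}\mathbb E|\tilde M-M^*|^2\,dt=O(1),$$
where the expectation is restricted to the event on which the bounds on $S_k$ hold.

*The predictor.* Expanding (7) gives
$$\langle q_\mu\rangle=\sqrt{a_\mu}\,\Big[I+(1-a_\mu)\sum_{k\ge1}(-a_\mu)^{k-1}M_k^*\Big]\zeta_\mu.$$
Define $\tilde q_\mu$ by replacing $M^*$ with $\tilde M$, and set $\tilde q_\mu=0$ for $\mu>r$. Then
$$\sum_\mu\|\tilde q_\mu-\langle q_\mu\rangle\|^2\le m\,\|S_0\|_{\rm op}\,|\tilde M-M^*|^2.$$
The excess error $\tilde\varepsilon-\varepsilon$ is the expectation of the left side divided by $mn_0$. The exceptional event contributes an exponentially small amount, so the integral over $\mathcal I$ is $O(1/m)$. ∎
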